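\documentclass[10pt]{amsart}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\Poi}{\mathtt{Poisson}}
\newcommand{\Bin}{\mathtt{Bin}}
\newcommand{\Gam}{\mathtt{Gamma}}
\newcommand{\SSRM}{\mathtt{SSRM}}
\newcommand{\Mt}{{\bf \widetilde M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title[Recovery of latent clusters]{Recovery of latent cluster counts in hierarchical species sampling models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a sample from a hierarchical species sampling model, the $K$ observed species arise by merging latent first-level clusters. We show that the number $\Mt_{\ell,N}$ of species made of exactly $\ell$ latent clusters can be estimated with no knowledge of either level of the model, provided that there are $d\ge2$ groups and no group holds almost all the latent clusters. With one group this is impossible. For fixed $d$ and $\ell$ the error is at most $\sqrt K$ times a power of $\log K$. For groups with asymptotically equal numbers of latent clusters, and $d$ at most a small power of $K$, we determine how many counts can be recovered with total error $o(K)$ in the worst case. The threshold is $d\log K$, with sharp constant, when $d=o(\log K)$. It is of order $(d+\log K)\log K$ when $d$ is at least of order $\log K$, or when every group misses at least a fixed power of $K$ observed species. The proofs rest on a linear program that recovers, up to scale, the random index of the model.
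\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Hierarchical Species Sampling Models}

A species sampling random measure has the form $\sum_a P_a\delta_{Y_a}$, where the random weights $P_a$ sum to one and the atoms $Y_a$ are iid from a base distribution $\nu$, independently of the weights. Its law $\SSRM(q,\nu)$ is determined by $\nu$ and by the exchangeable partition probability function $q$ of the weights \cite{Pit06}. For diffuse $\nu$, a hierarchical species sampling model with $d$ groups \cite{BCR20,CLOP19} is given by
\[
\Xi_0\sim\SSRM(q_0,\nu),\qquad \Xi_i\mid\Xi_0\stackrel{iid}{\sim}\SSRM(q,\Xi_0),\qquad X_{i,j}\mid\Xi_1,\dots,\Xi_d\stackrel{ind}{\sim}\Xi_i .
\]
One observes $(X_{i,j})_{i\le d,\,j\le N_i}$, a sample of size $N=\sum_iN_i$. The hierarchical Dirichlet process \cite{TJBB06} and the hierarchical Pitman-Yor process are the standard examples.

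We use the language of the Chinese restaurant franchise. The {\em customers} of group $i$ are divided according to $q$ among $\xi_i$ {\em tables}, which are the first-level clusters. Each of the $\xi=\sum_i\xi_i$ tables draws a {\em dish} from $\Xi_0$, independently. The sample records the dish, or species, of every customer. It does not record the tables. Write ${\bf K}_N$ for the number of distinct dishes, and $\Mt_{\ell,N}$ for the number of dishes served at exactly $\ell$ tables.

\subsection{The Latent Frequency Counts}

Favaro, Feng and Paguyo \cite{FFP25} studied these statistics through their random index representation: ${\bf K}_N$ and $\Mt_{\ell,N}$ are the number of species and the frequency counts of a sample of size $\xi$ from $\Xi_0$. For the hierarchical Pitman-Yor process they obtained strong laws and large deviation principles for $\Mt_{\ell,N}$, and Yao \cite{Yao26} studied moderate deviations. In \cite[Remark 3.4 and Section 7.1]{FFP25} the ratio $\Mt_{1,N}/{\bf K}_N$ is proposed for estimating the discount parameter $\alpha$ of $\Xi_0$. However, as that paper also notes, $\Mt_{1,N}$ is not a function of the data.

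The same obstacle stands in the way of most inference on $\Xi_0$. For a direct sample, the frequency counts are the input of the estimators of the power law exponent \cite{BFN26,FV22,KMK22}, of species richness \cite{VV11,WY19}, and of the number of unseen species \cite{OSW16,PW19}. In a hierarchical model it is customary to fix $q_0$ and $q$ and to simulate the tables from their posterior distribution. This leaves open whether the data determine the latent counts, or whether the answer comes from the prior.

There are partial results in more structured settings. Catalano and Del Sole \cite{CD25} characterize when two hierarchical completely random vectors have the same law. Nguyen \cite{Ngu16} proves posterior concentration for the base measure of Dirichlet processes as the number of groups grows. Eriksson \cite{Eri26} predicts unseen species from many independent sets of species of bounded size. We know of no earlier result that recovers the latent counts from one sample when both $q_0$ and $q$ are unknown and unrestricted.

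\subsection{Main Results}

Let $K={\bf K}_N$, let $G$ be the number of observed dishes that are absent from the group with the most dishes, and define the {\em effective number of groups}
\[
d_*=\frac{\xi}{\max_i\xi_i}\in[1,d].
\]
All our upper bounds assume $d_*\ge1+\delta$ for a fixed $\delta>0$, which forces $d\ge2$. They hold conditionally on $\Xi_0$ and on the seating of the customers, and so apply to every pair $(q_0,q)$. We prove the following.
\begin{itemize}
\item The fraction of all tables that is occupied by the first $m$ customers of group $i$ can be estimated, simultaneously for all $i$ and $m$, with error $O(d\sqrt{\log K/G})$ (Theorem \ref{Index}).
\item For fixed $d$ and $\ell$, the count $\Mt_{\ell,N}$ can be estimated with error $O(\sqrt K(\log K)^{2\ell+1/2})$. The proportion of tables with $\ell$ customers can be estimated with error $O((\log K)^{2\ell+1/2}/\sqrt G)$ (Theorem \ref{Fixed}). This gives an observable version of the estimator of \cite{FFP25} (Corollary \ref{Exponents}).
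\item Let $d$ be at most a small power of $K$. The counts $\Mt_{\ell,N}$, $\ell\le\Lambda$, can be estimated with total error $o(K)$ if
\[
\Lambda=o\big((d_*+\log K)\log K\big)
\]
and, in addition, either $\Lambda\le(1-\delta)d_*\log K$ or $G\ge K^\delta$ (Theorem \ref{Spectrum}).
\item When $d_*\sim d$, neither restriction on $\Lambda$ can be improved in the worst case over models and sample sizes. With $d=1$, not even $\Mt_{1,N}$ can be estimated within $o(K)$ (Theorem \ref{Lower}).
\item If every group has between $m$ and $2m$ tables, and $2\le d\le m^c$, the minimax $\ell^1$ risk for the whole sequence $(\Mt_{\ell,N})_{\ell\ge1}$ is of order $\xi/(d\log\xi)$ (Corollary \ref{Minimax}).
\item Let $d$ be fixed, and let the atoms of $\Xi_0$ have mass at least $1/k$. Then the support size of $\Xi_0$ can be estimated within $o(k)$ once $\xi$ is known to be of larger order than $k/\log k$. The same number of tables would be needed if they were observed (Corollary \ref{Richness}).
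\end{itemize}

The main idea is that table counts add across groups, whereas dish counts do not. The number of dishes in a subsample is close to a fixed concave function of its number of tables. We recover the inverse of this function as the transformation that makes dish counts most nearly additive.

This idea has precedents elsewhere. Uniqueness of additive scales is the subject of conjoint measurement \cite{LT64}, fitting them goes back to Kruskal \cite{Kru65}, and the stability of additive functions to Hyers \cite{Hye41}. The times at which a dish first appears in different groups resemble lifetimes with a shared frailty, for which identification from two lifetimes is known \cite{Oak89,Hon93}. Here we need a finite sample bound that is uniform over all $\Xi_0$, when the number of unobserved species is unknown. The later steps use the polynomial method of \cite{WY19}, and a bound on Bernstein coefficients of the kind used for binomial mixtures in \cite{VKVK19}.

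\subsection{Outline}

Section \ref{Sec:Prelims} contains notation, concentration bounds and facts from approximation theory. The random index is recovered in Section \ref{Sec:Index}, single counts in Section \ref{Sec:Fixed}, and growing numbers of counts in Section \ref{Sec:Spectrum}. Section \ref{Sec:Lower} proves the lower bounds. Section \ref{Sec:Richness} treats species richness, and Section \ref{Sec:Final} lists some open questions.

\section{Preliminaries}\label{Sec:Prelims}

\subsection{Notation and Definitions}

Unless stated otherwise, we condition on the weights $p=(p_a)$ of $\Xi_0$ and on the seating $\Gamma$ of the customers. Thus $p$ is any discrete distribution, $\Gamma$ is any partition of each group, and the only randomness is in the $\xi$ iid dishes. An {\em estimator} is a possibly randomized function of the observed sample. It has no access to $p$, $\Gamma$ or $\xi$.

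Put $w=1/d_*$ and $\lambda_a=\xi p_a$, and define
\[
\varphi(x)=\sum_a(1-e^{-\lambda_ax}),\qquad \kappa=\varphi(1),\qquad L=\log\kappa,\qquad \varrho(x)=\kappa-\varphi(x).
\]
Since
\begin{equation}\label{PoiApprox}
0\le e^{-tp_a}-(1-p_a)^t\le p_a\qquad(t=0,1,2,\dots),
\end{equation}
the expected number of dishes at $t$ tables is within $1$ of $\varphi(t/\xi)$. In particular $|\E K-\kappa|\le1$. We also have
\begin{equation}\label{Series}
\varrho(1-z)=\sum_{\ell\ge1}\mu_\ell z^\ell,\qquad\text{where }\ \mu_\ell=\sum_ae^{-\lambda_a}\frac{\lambda_a^\ell}{\ell!}.
\end{equation}
The function $\varphi$ is increasing and concave, so $\varphi'(x)\le\kappa/x$ on $(0,1]$. As $\varrho$ is convex and $\varrho(1)=0$, we have $\varrho(y)\le(1-(y-x))\varrho(x)$ for $0\le x\le y\le1$. Hence
\begin{equation}\label{LogLip}
|x-y|\le|\log\varrho(x)-\log\varrho(y)|\qquad(0\le x,y<1).
\end{equation}

Throughout, $\delta\in(0,1)$ is fixed. The condition $d_*\ge1+\delta$ implies $1-w\ge\delta w$ and $1-w\ge\delta/2$. Positive constants $c,C$ may change from line to line. They depend only on $\delta$ and on the quantities declared to be fixed. A statement holds {\em with high probability} if its probability is at least $1-2\kappa^{-2}$ whenever $\kappa\ge C$, and in proofs we take $\kappa$ to be large.

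\subsection{Random Index Representation for Subsamples}

For a set $S$ of customers, let $K(S)$ be the number of dishes in $S$, and let $x(S)$ be the number of tables meeting $S$, divided by $\xi$. The first is observed and the second is latent.

List the customers group by group, with the groups in cyclic order. A {\em run} is a possibly empty set of consecutive customers that starts with the first customer of a group. A set is {\em admissible} if it is a run, or if it is the union of a run contained in some group $i$ and a run that starts at group $i+1$ and avoids group $i$. Write $B_{D,j}(y)=\binom Djy^j(1-y)^{D-j}$.

\begin{lemma}\label{Conc}
Suppose that $d\le\kappa$ and $\kappa\ge C$. There is an event $\Omega$ of probability at least $1-\kappa^{-2}$ on which the following hold.
\begin{enumerate}
\item For every admissible $S$,
\[
\big|\sqrt{K-K(S)}-\sqrt{\varrho(x(S))}\big|\le C\sqrt L .
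\]
Consequently $|K(S)-\varphi(x(S))|\le C\sqrt{\kappa L}$, and $\varrho(w)\le C(G+L)$.
\item For every $\ell\le\kappa$, we have $|\Mt_{\ell,N}-\mu_\ell|\le C\sqrt{\kappa L}$.
\item Let $n\le\kappa$ be a positive integer. Take any $D$ runs that meet $\lceil\xi/n\rceil$ tables each and have no group in common. The number $F_j^\circ$ of dishes that occur in exactly $j$ of them satisfies
\[
\Big|F_j^\circ-\sum_aB_{D,j}(1-e^{-\lambda_a/n})\Big|\le C\sqrt\kappa\,(d+L)\qquad(1\le j\le D).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_\xi$ be the indices of the dishes at the tables. The variables $\I_{\{Z_t=a\}}$ are negatively associated \cite{DR98}. Let $V=\sum_aV_a$, where $V_a\in[0,1]$ is a function of $(\I_{\{Z_t=a\}})_t$ and these functions are all increasing or all decreasing. Then the $V_a$ are negatively associated, and Bernstein's inequality gives
\begin{equation}\label{Bern}
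P\big(|V-\E V|>C(\sqrt{u\,\E V}+u)\big)\le2e^{-u}\qquad(u\ge1).
\end{equation}

(1) Fix a set of $t$ tables, and let $R$ count the dishes that are served only outside this set. By \eqref{PoiApprox}, $|\E R-\varrho(t/\xi)|\le1$. Given the dishes at the $t$ tables, $R$ is a sum of increasing functions as above. Its conditional mean is
\[
\sum_a\I_{\{a\text{ is at none of the }t\text{ tables}\}}\big(1-(1-p_a)^{\xi-t}\big),
\]
a sum of decreasing functions. Two applications of \eqref{Bern} show that $|\sqrt R-\sqrt{\varrho(t/\xi)}|\le C\sqrt u$ with probability at least $1-4e^{-u}$.

The tables of a run are the first $t$ tables, in order of appearance, from its starting group. Among the possible values of $t$, retain the smallest and the largest with each value of $\lfloor\varphi(t/\xi)\rfloor$. Do this for both parts of an admissible set. We obtain at most $Cd\kappa^2$ sets of tables. The tables of any admissible set lie between two of them, and by concavity the corresponding values of $\varrho$ differ by at most $2$. Since $R$ is monotone in the set, a union bound with $u=CL$ proves the first claim. The second follows by using it for $S$ and for $\emptyset$. For the third, use it for the group with the most dishes, which has $x(S)\le w$.

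(2) Apply \eqref{Bern} to $\sum_{j\ge\ell}\Mt_{j,N}$, whose mean is at most $\kappa+1$, and take differences. The total variation distance between $\Bin(\xi,p_a)$ and $\Poi(\lambda_a)$ is at most $p_a$ \cite{BH84}, so $|\E\Mt_{\ell,N}-\mu_\ell|\le1$.

(3) Apply \eqref{Bern} to $\sum_{i\ge j}F_i^\circ$ with $u=C(d+L)$. There are at most $2^dd\kappa$ choices of the starting groups, $j$ and $n$. Moreover $\E F_j^\circ=\sum_aB_{D,j}(y_a)$ with $y_a=1-(1-p_a)^{\lceil\xi/n\rceil}$. By \eqref{PoiApprox}, $y_a$ is within $2p_a$ of $1-e^{-\lambda_a/n}$, and this replacement changes the sum by at most $2D$.
\end{proof}

\subsection{Auxiliary Results}

We use four classical facts about polynomials; see \cite{DL93}.

\begin{proposition}\label{Approx}
\begin{enumerate}
\item If $P$ has degree at most $r$ and $I$ is an interval, then $\sup_I|P'|\le2r^2|I|^{-1}\sup_I|P|$.
\item If $P$ has degree at most $r$, the absolute values of its coefficients have sum at most $C^r\sup_{[0,1]}|P|$.
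\item A $2\pi$-periodic function $h$ of class $C^s$ is within $\frac\pi2(m+1)^{-s}\|h^{(s)}\|_\infty$ of a trigonometric polynomial of degree at most $m$.
\item The de la Vall\'ee Poussin mean $V_m$ is a linear operator of uniform norm at most $3$. It maps into trigonometric polynomials of degree at most $2m-1$, fixes those of degree at most $m$, and preserves evenness.
\end{enumerate}
\end{proposition}

We also need a bound on coefficients in the Bernstein basis; compare \cite{VKVK19}.

\begin{proposition}\label{Coeff}
If $P=\sum_{j=0}^Dc_jB_{D,j}$ has degree at most $r\le D/2$, then
\[
\max_j|c_j|\le\sqrt{D+1}\;e^{r(r+1)/D}\sup_{[0,1]}|P|.
\]
\end{proposition}

\begin{proof}
Give $\{0,\dots,D\}$ the uniform distribution, and let $\mathcal T$ send $(c_j)$ to $\sum_jc_jB_{D,j}\in L^2[0,1]$. Then $\mathcal T\mathcal T^*$ is the Bernstein-Durrmeyer operator. By \cite{Der81}, the shifted Legendre polynomial of degree $s\le D$ is an eigenfunction of it, with eigenvalue $\prod_{l=1}^s\frac{D+1-l}{D+1+l}$. For $s\le r$ this is at least $e^{-2r(r+1)/D}$. Since $\mathcal T$ is injective, $(D+1)^{-1}\sum_jc_j^2\le e^{2r(r+1)/D}\int_0^1P^2$.
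\end{proof}

\section{Recovery of the Random Index}\label{Sec:Index}

Renumber the groups cyclically so that group $1$ has the most dishes, and let $K^*=K-G$ be their number. In this section $A$ denotes a run contained in group $1$, and $B$ a run that starts at group $2$ and avoids group $1$. The {\em defect} of a function $g$ on $\{0,\dots,K^*\}$ is
\[
\max\big\{|g(K(A\cup B))-g(K(A))-g(K(B))|\;:\;K(A\cup B)\le K^*\big\}.
\]
Let $\hat g$ minimize the defect among nondecreasing functions with $g(0)=0$ and $g(K^*)=1$. This is a linear program with $O(K^2)$ constraints. If $S_{i,m}$ denotes the first $m$ customers of group $i$, put
\[
\hat x(S_{i,m})=\frac{\hat g(K(S_{i,m}))}{\sum_{l=1}^d\hat g(K(S_{l,N_l}))}.
\]

\begin{theorem}\label{Index}
Suppose that $d_*\ge1+\delta$ and $d\le\kappa$. On the event $\Omega$, and hence with high probability,
\[
\sum_{i=1}^d\max_{0\le m\le N_i}|\hat x(S_{i,m})-x(S_{i,m})|\le Cd\sqrt{L/G}.
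\]
\end{theorem}

\begin{proof}
The left side is at most $2$. We may therefore assume that $d\sqrt{L/G}$ is smaller than any given constant depending on $\delta$.

\textit{Step 1: the true scale has small defect.} Let $A_j$ be the shortest run $A$ with $j$ dishes, and put $\tau(j)=x(A_j)$ and $T=\tau(K^*)$. If $S$ is admissible and $K(S)\le K^*$, then $K-K(S)\ge G$. Lemma \ref{Conc}(1) gives
\[
|\log(K-K(S))-\log\varrho(x(S))|\le C\sqrt{L/G}.
\]
Use this for $S$ and for $A_{K(S)}$, and apply \eqref{LogLip}. For a constant $C_0\ge1$ we get
\begin{equation}\label{Level}
|x(S)-\tau(K(S))|\le\eta:=C_0\sqrt{L/G}.
\end{equation}
Note that $1/\xi\le1/G\le\eta$. Taking for $S$ a group with the most tables gives $w-\eta\le T\le w$. Since $w\ge1/d$, we may assume that $\eta\le\delta T/20$.

We have $x(A\cup B)=x(A)+x(B)$. By \eqref{Level}, the defect of $\tau/T$ is at most $3\eta/T$, and so is the defect of $\hat g$. Thus $e=\hat g-\tau/T$ has defect at most $\eta'=6\eta/T$, and $e(0)=e(K^*)=0$.

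\textit{Step 2: a staircase.} Given a run $B$ and an integer $1\le J\le K^*$, define
\[
j_0=0,\qquad j_{s+1}=K(A_{j_s}\cup B)\quad\text{as long as }j_s<J.
\]
This sequence is nondecreasing. If it stays below $J$, it is eventually constant, and the defect bound gives $|e(K(B))|\le\eta'$. Otherwise let $r$ be the last index with $j_r<J$. Adding one customer adds at most one dish, so some run $B'\subseteq B$ has $K(A_{j_r}\cup B')=J$. Summing the defect bounds along the sequence gives
\begin{equation}\label{Stair}
|e(J)-r\,e(K(B))-e(K(B'))|\le(r+1)\eta'.
\end{equation}

\textit{Step 3: a maximum principle.} Let $B_0$ be the shortest run $B$ with $x(B)\ge\delta T/3$. It exists because $1-w\ge\delta T$, and it satisfies $x(B_0)\le T/3+\eta$. Choose $B\subseteq B_0$ to maximize $|e(K(B))|$, and call the maximum $E$.

An admissible set with at least $K^*$ dishes contains an admissible set with exactly $K^*$ dishes. By \eqref{Level} it has $x\ge T-\eta$. It follows first that $K(B)<K^*$. Then
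\[
x(A_{K(B)}\cup B)\le2x(B)+\eta<T-\eta,
\]
so $K(A_{K(B)}\cup B)<K^*$ too. Run the staircase with this $B$ and $J=K^*$. Either $E\le\eta'$, or \eqref{Stair} holds with $r\ge2$ and gives $(r-1)E\le(r+1)\eta'$. In both cases $E\le3\eta'$.

Now run the staircase with $B_0$ and any $J$. By \eqref{Level}, every step that ends below $J$ increases $\tau$ by at least $\delta T/3-\eta\ge\delta T/6$. Hence $r\le6/\delta$, and \eqref{Stair} gives $|e(J)|\le28\eta'/\delta$.

\textit{Step 4: normalization.} Together with \eqref{Level}, this shows that
\[
|T\hat g(K(S_{i,m}))-x(S_{i,m})|\le C\eta\qquad\text{for all }i,m.
\]
In particular $T\sum_l\hat g(K(S_{l,N_l}))$ is within $Cd\eta\le1/2$ of $1$. Therefore $|\hat x(S_{i,m})-x(S_{i,m})|\le C\eta+Cd\eta\,\xi_i/\xi$. Summing over $i$ completes the proof.
\end{proof}

Extend $\hat x$ additively to unions of initial segments of different groups, and put $\hat w=\max_i\hat x(S_{i,N_i})$. For $0\le y\le1$, let $S_y$ be the shortest run with $\hat x(S_y)\ge y$ from a given starting group, by default group $1$. Removing the last customer of a run removes at most one table. Hence, on $\Omega$ and for every starting group,
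\begin{equation}\label{Cut}
|\hat w-w|\le\epsilon,\qquad\sup_{0\le y\le1}|x(S_y)-y|\le\epsilon,\qquad\text{where }\epsilon=Cd\sqrt{L/G}.
\end{equation}
By Lemma \ref{Conc}(1) and the bound on $\varphi'$, it follows that
\begin{equation}\label{Curve}
|K(S_y)-\varphi(y)|\le C\sqrt{\kappa L}+C\kappa\epsilon/y\qquad(2\epsilon\le y\le1).
\end{equation}

\section{Recovery of a Single Frequency Count}\label{Sec:Fixed}

Theorem \ref{Index} gives access to the frequency counts at both levels. Let $Q_{\ell,N}$ be the proportion of the $\xi$ tables that seat exactly $\ell$ customers.

\begin{theorem}\label{Fixed}
Fix $d\ge2$ and $\ell\ge1$. There are estimators $\check M_\ell$ and $\check Q_\ell$, not depending on $\delta$, such that each of the following holds with high probability if $d_*\ge1+\delta$:
\begin{enumerate}
\item $|\check M_\ell-\Mt_{\ell,N}|\le C\sqrt\kappa\,L^{2\ell+1/2}$;
\item $|\check Q_\ell-Q_{\ell,N}|\le CL^{2\ell+1/2}/\sqrt G$.
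\end{enumerate}
\end{theorem}

\begin{proof}
(1) We work on $\Omega$. By Lemma \ref{Conc}(2) it suffices to estimate $\mu_\ell$. By \eqref{Series} and Lemma \ref{Conc}(1),
\begin{equation}\label{MuBound}
\mu_j\le\varrho(w)(1-w)^{-j}\le C(G+L)(1-w)^{-j}\qquad(j\ge1).
\end{equation}
If $G\le\log^2K$, put $\check M_\ell=0$. Then $|\check M_\ell-\mu_\ell|\le CL^2$.

Otherwise let $I=[0,(1-\hat w)/2]$ and $r=\lceil2\log K\rceil$. Let $P$ be a polynomial of degree at most $r$ that is closest to $z\mapsto K-K(S_{1-z})$ in the uniform norm on $I$. Define $\check M_\ell$ as the coefficient of $z^\ell$ in $P$.

In this case $\epsilon\le C/\sqrt L$. So $|I|\ge c$ and $|I|+\epsilon\le0.6(1-w)$. By \eqref{MuBound}, the function $\varrho(1-z)$ and its derivative are at most $CG$ on $[0,0.6(1-w)]$. Lemma \ref{Conc}(1) and \eqref{Cut} now give
\[
\sup_{z\in I}|K-K(S_{1-z})-\varrho(1-z)|\le C\sqrt{GL}+CG\epsilon\le C\sqrt{GL}.
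\]
Again by \eqref{MuBound}, the polynomial $P_0(z)=\sum_{j\le r}\mu_jz^j$ is within $CG(0.6)^r\le C$ of $\varrho(1-z)$ on $I$. Hence $\sup_I|P-P_0|\le C\sqrt{GL}$. Applying Proposition \ref{Approx}(1) $\ell$ times yields $|\check M_\ell-\mu_\ell|\le Cr^{2\ell}\sqrt{GL}$, and $G\le K\le2\kappa$.

(2) Give the customers iid uniform marks in $[0,1]$, and reorder each group by decreasing marks. This does not change $K$, $G$, $\kappa$ or $d_*$. Let $S(z)$ be the set of customers with mark above $z$. A table with $j$ customers misses $S(z)$ with probability $z^j$, independently of the other tables. So $1-x(S(z))$ has mean $F(z)=\sum_jQ_{j,N}z^j$.

Apply Hoeffding's inequality at the points where $F$ is a multiple of $1/\lceil\kappa\rceil$, and use monotonicity in between. Since $\xi\ge\kappa$, we get $\sup_z|1-x(S(z))-F(z)|\le C\sqrt{L/\kappa}$ with probability at least $1-\kappa^{-2}$. Now apply Theorem \ref{Index} to the reordered sample, conditionally on the marks. With high probability,
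\[
\sup_z|1-\hat x(S(z))-F(z)|\le C\sqrt{L/G}.
\]
Fit a polynomial of degree at most $r$ to $1-\hat x(S(z))$ on $[0,1/2]$, as in (1), and let $\check Q_\ell$ be its coefficient of $z^\ell$. The Taylor remainder of $F$ on this interval is at most $2^{-r}\le1/K$, and Proposition \ref{Approx}(1) gives the claim.
\end{proof}

In the next statement we do not condition on $p$ and $\Gamma$.

\begin{corollary}\label{Exponents}
Consider a hierarchical species sampling model with fixed $d\ge2$. Suppose that $1/(d_*-1)$ is bounded in probability as $N\to\infty$, and that ${\bf K}_N\to\infty$ and $\Mt_{1,N}/{\bf K}_N\to\alpha$ in probability. Then $\check M_1/{\bf K}_N\to\alpha$ in probability. If moreover $\alpha>0$ and $Q_{1,N}\to\beta$ in probability, then $\check Q_1\to\beta$ in probability.
\end{corollary}

\begin{proof}
By Markov's inequality $\kappa\to\infty$ in probability, so the first claim follows from Theorem \ref{Fixed}(1). By Lemma \ref{Conc}, $\mu_1/\kappa\to\alpha$ in probability. If $\alpha>0$, then \eqref{MuBound} with $j=1$ shows that $\kappa/G$ is bounded in probability, and Theorem \ref{Fixed}(2) applies.
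\end{proof}

\begin{remark}
These hypotheses hold for the hierarchical Pitman-Yor process with discount parameters $\alpha,\beta\in(0,1)$ when each $N_i/N$ has a positive limit; see \cite[Section 3]{FFP25} and \cite[Lemma 3.11]{Pit06}. The estimators make no use of the Pitman-Yor form of either level.
\end{remark}

\section{Recovery of the Frequency Spectrum}\label{Sec:Spectrum}

To treat many counts at once, we approximate Poisson probabilities by polynomials in $1-e^{-\lambda/n}$, one dyadic block at a time.

\begin{lemma}\label{Poly}
Let $\ell_0,r,n$ be integers with $1\le\ell_0\le n$ and $2\le r\le n$. There are polynomials $P_\ell$, $\ell_0\le\ell<2\ell_0$, of degree at most $r$ with $P_\ell(0)=0$, such that
\[
\sum_{\ell=\ell_0}^{2\ell_0-1}\Big|e^{-\lambda}\frac{\lambda^\ell}{\ell!}-P_\ell(y)\Big|\le C\frac n{\ell_0}\,y\,e^{-cr^2/n}\qquad\text{for all }\lambda\ge0,\ y=1-e^{-\lambda/n}.
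\]
The constants are absolute. In particular $\sup_{[0,1]}|P_\ell|\le Cn$.
\end{lemma}

\begin{proof}
Write $y=\sin^2\phi$, so that $\lambda=-2n\log\cos\phi$. The function
\[
h_\ell(\phi)=\frac{e^{-\lambda}\lambda^\ell}{\ell!\,\sin^2\phi}
\]
is even and analytic for $|\operatorname{Re}\phi|<\pi/2$. Set $h_\ell(\pm\pi/2)=0$, and extend it to the real line with period $\pi$. Let $h=\sum_\ell f_\ell h_\ell$, where $|f_\ell|\le1$ and the sum is over the block. We claim that $\|h\|_\infty\le Cn/\ell_0$, and that $h$ is of class $C^s$ with
\begin{equation}\label{Deriv}
\|h^{(s)}\|_\infty\le\frac n{\ell_0}(Cns)^{s/2}\qquad(1\le s\le cn).
\end{equation}
Fix $\phi_0\in[0,\pi/2)$ and put $v=\pi/2-\phi_0$.

Suppose that $v\ge1/32$. In a fixed complex neighborhood of $[0,\pi/2-1/32]$ we can write $\lambda=n\zeta(\phi)^2$, where $\zeta$ is analytic, real on the real axis, and independent of $n$. For $|\phi-\phi_0|\le\sigma\le c$, it follows that $|\lambda|\le Cn|\sin\phi|^2$ and
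\[
|\lambda|-\operatorname{Re}\lambda=2n(\operatorname{Im}\zeta)^2\le Cn\sigma^2 .
\]
Since $\sum_{\ell\ge\ell_0}|\lambda|^\ell/\ell!\le|\lambda|e^{|\lambda|}/\ell_0$, we get $|h|\le C(n/\ell_0)e^{Cn\sigma^2}$ on this disc. Cauchy's estimate with $\sigma=\sqrt{s/n}$ gives \eqref{Deriv} at $\phi_0$.

Suppose that $v<1/32$. On the disc $|\phi-\phi_0|\le v/2$ we have $|\cos\phi|\le2v$ and $|\arg\cos\phi|\le\pi/2$. Hence $\operatorname{Re}\lambda\ge2n\log\frac1{2v}\ge|\operatorname{Im}\lambda|$, and
\[
|h|\le2\cdot4^{2\ell_0}e^{|\lambda|/4-\operatorname{Re}\lambda}\le2\cdot16^ne^{-\operatorname{Re}\lambda/2}\le2(32v)^n.
\]
Cauchy's estimate gives $|h^{(s)}(\phi_0)|\le2\,s!\,64^s(32v)^{n-s}$. For $s<n$ this tends to $0$ with $v$, and $s!\le(ns)^{s/2}$. The claim follows.

Let $V$ be the operator $V_{\lfloor r/2\rfloor}$ of Proposition \ref{Approx}(4), acting in the variable $2\phi$. Then $Vh_\ell$ is a polynomial of degree at most $r-1$ in $\cos2\phi=1-2y$. Define $P_\ell=y\,Vh_\ell$. By Proposition \ref{Approx}(3),(4) and \eqref{Deriv},
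\[
\|h-Vh\|_\infty\le C\frac n{\ell_0}\Big(\frac{Cns}{r^2}\Big)^{s/2}.
\]
Take $s=\lfloor c'r^2/n\rfloor$ with $c'$ small; if $s=0$, use the bound on $\|h\|_\infty$. We obtain $\|h-Vh\|_\infty\le C(n/\ell_0)e^{-cr^2/n}$. Since $V$ is linear, the lemma follows by choosing the signs $f_\ell$ separately for each $\lambda$.
\end{proof}

\begin{theorem}\label{Spectrum}
There are constants $c,C$ and estimators $(\widehat M_\ell)_{\ell\ge1}$, all depending only on $\delta$, with the following property. Suppose that $d_*\ge1+\delta$ and $d\le\kappa^c$, and put $H=(d_*+L)L$. With high probability,
\begin{equation}\label{Main}
\sum_{\ell\le\Lambda}|\widehat M_\ell-\Mt_{\ell,N}|\le C\min\Big(\kappa,\frac\xi\Lambda\Big)e^{-cH/\Lambda}+C\kappa^{1-c}
\end{equation}
holds
\begin{enumerate}
\item for all $1\le\Lambda\le(1-\delta)d_*L$, and
\item for all $1\le\Lambda\le H$, if $G\ge K^\delta$.
\end{enumerate}
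\end{theorem}

\begin{proof}
We work on $\Omega$. We will choose a small constant $b$ in terms of $\delta$, and then the exponent in the condition $d\le\kappa^c$ small in terms of $b$ and $\delta$. Thus fixed powers of $d$ and $H$ can be absorbed into the powers of $\kappa$ below. By Lemma \ref{Conc}(2), it suffices to prove \eqref{Main} with $\mu_\ell$ in place of $\Mt_{\ell,N}$.

\textit{Step 1: the case $G<K^{\delta/4}$.} In this case we put $\widehat M_\ell=0$ for all $\ell$, and only (1) has to be proved. Let $\lambda_*=(1-\delta/2)d_*L$. For $\lambda\le\lambda_*$, concavity gives
\[
1-e^{-\lambda}\le\frac{1-e^{-(1-w)\lambda}}{1-w}\le C\kappa^{1-\delta/2}\big(e^{-w\lambda}-e^{-\lambda}\big).
\]
So the atoms with $\lambda_a\le\lambda_*$ contribute at most $C\kappa^{1-\delta/2}\varrho(w)\le C\kappa^{1-\delta/4}$ to $\sum_{\ell\le\Lambda}\mu_\ell$. There are at most $2\kappa$ other atoms. Each contributes at most
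\[
P\big(\Poi(\lambda_*)\le(1-\delta)d_*L\big)\le e^{-\delta^2d_*L/8}\le\kappa^{-\delta^2/8}.
\]
This proves \eqref{Main}. From now on $G\ge K^{\delta/4}$, so that $\epsilon\le Cd\sqrt L\,\kappa^{-\delta/8}$ in \eqref{Cut}.

\textit{Step 2: polynomial functionals.} Define the observable quantities
\[
\hat d=1/\hat w,\qquad n_0=\max(\hat d,\log K),\qquad r=\big\lfloor b\sqrt{n_0\log K}\big\rfloor,\qquad\widehat H=4n_0\log K.
\]
By \eqref{Cut}, $\hat d=(1+o(1))d_*$. Hence $H\le\widehat H\le5H$ and $r^2\ge b^2H/4$. Let $n$ be an integer with $2n_0\le n\le\widehat H$, and let $P$ be a polynomial of degree at most $r$ with $P(0)=0$. We construct an estimator of
\[
\Sigma(P)=\sum_aP(1-e^{-\lambda_a/n})
\]
whose error is at most $\kappa^{1-\delta/20}\sup_{[0,1]}|P|$.

Suppose first that $\hat d\le\log K$. Write $P(y)=\sum_{j=1}^ra_j(1-(1-y)^j)$, so that $\Sigma(P)=\sum_ja_j\varphi(j/n)$. We use the estimator $\sum_ja_jK(S_{j/n})$. By \eqref{Curve}, each $K(S_{j/n})$ is within $\kappa^{1-\delta/10}$ of $\varphi(j/n)$. By Proposition \ref{Approx}(2), $\sum_j|a_j|\le K^{Cb}\sup|P|$. This is enough if $b$ is small.

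Suppose next that $\hat d>\log K$. Going through the groups in order, collect them into blocks, closing a block as soon as its value of $\hat x$ reaches $\hat w$. Each block has $\hat x<2\hat w$, so there are $D\ge\hat d/3$ complete blocks. Take the run $S_{1/n}$ that starts each block, and let $F_j$ be the number of dishes that occur in exactly $j$ of these $D$ runs.

Since $1/n\le\hat w/2$, Theorem \ref{Index} shows that each block also begins with a run that meets exactly $\lceil\xi/n\rceil$ tables. The two runs in a block are nested. By \eqref{Curve} and Lemma \ref{Conc}(1), their sets of dishes differ by at most $C\sqrt{\kappa L}+C\kappa\epsilon n$ elements. Lemma \ref{Conc}(3) holds simultaneously for all choices of blocks and of $n$, and therefore
\[
\sum_{j=1}^D\Big|F_j-\sum_aB_{D,j}(1-e^{-\lambda_a/n})\Big|\le Cd\kappa\epsilon n+Cd\sqrt\kappa\,(d+L)\le\kappa^{1-\delta/10}.
\]
For $b\le1/6$ we have $r\le D/2$. Write $P=\sum_{j=1}^Dc_jB_{D,j}$, and use the estimator $\sum_jc_jF_j$. By Proposition \ref{Coeff}, $\max_j|c_j|\le\sqrt{d+1}\,K^{6b^2}\sup|P|$. Again this is enough if $b$ is small.

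\textit{Step 3: summation over blocks.} For each $\ell_0\in\{1,2,4,\dots\}$ with $\ell_0\le\widehat H$, take $n=\max(\ell_0,\lceil2n_0\rceil)$ and the polynomials $P_\ell$ of Lemma \ref{Poly}. For $\ell_0\le\ell<2\ell_0$, let $\widehat M_\ell$ be the estimator of $\Sigma(P_\ell)$ from Step 2. Put $\widehat M_\ell=0$ for all remaining $\ell$.

The errors $|\widehat M_\ell-\Sigma(P_\ell)|$ have sum at most $CH^2\kappa^{1-\delta/20}$. By Lemma \ref{Poly},
\[
\sum_{\ell=\ell_0}^{2\ell_0-1}|\Sigma(P_\ell)-\mu_\ell|\le C\frac n{\ell_0}\varphi(1/n)e^{-cr^2/n}.
\]
When $n=\lceil2n_0\rceil$ we have $r^2/n\ge b^2L/4$, so these blocks contribute at most $C\kappa^{1-c}$ in total. In the other blocks $n=\ell_0$. For $\ell_0\le\Lambda\le H$, concavity gives $\varphi(1/\ell_0)\le(\Lambda/\ell_0)\varphi(1/\Lambda)$. Their total contribution is thus at most
\[
C\varphi(1/\Lambda)\sum_{\ell_0\le\Lambda}\frac\Lambda{\ell_0}e^{-cH/\ell_0}\le C\varphi(1/\Lambda)e^{-cH/(2\Lambda)},
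\]
where the sum is over powers of two. Finally $\varphi(1/\Lambda)\le\min(\kappa,\xi/\Lambda)$. This proves \eqref{Main} for all $\Lambda\le H$, which covers both (1) and (2).
\end{proof}

\section{Lower Bounds}\label{Sec:Lower}

We now show that the restrictions on $\Lambda$ are necessary, and that one group is not enough. The examples are hierarchical species sampling models, and probabilities in the next theorem are unconditional.

\begin{theorem}\label{Lower}
Let $k\to\infty$. In each of the following cases there are two hierarchical species sampling models with common sample sizes, depending on $k$, such that every estimator satisfies
\[
P\Big(\sum_{\ell\le\Lambda}|\widehat M_\ell-\Mt_{\ell,N}|\ge ck\Big)\ge\frac12-o(1)
\]
under at least one of them.
\begin{enumerate}
\item $d=1$ and $\Lambda=1$. Here $K\le k$ in both models.
\item $2\le d\le k^{\delta/4}$ and $\Lambda=(1+\delta)d\log k$. Here $K=k$ and $d_*=d$ in both models, with probability tending to one.
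\item $2\le d\le k^{\delta/4}$ and $\Lambda=\delta(d+\log k)\log k$. Here $K/k\to1$ and $d_*/d\to1$ in probability in both models, and $G\ge ck/\log^2k$ with probability tending to one. In both, the $\Xi_i$ are Dirichlet processes with parameter $2\Xi_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we show that the two laws of the sample are within $o(1)$ in total variation. We also find $f$ with $|f|\le1$ such that $k^{-1}\sum_{\ell\le\Lambda}f(\ell)\Mt_{\ell,N}$ converges in probability to different constants in the two models. An estimator that violated the conclusion would then give a test whose two error probabilities have sum bounded away from $1$, which is impossible.

\textit{Case (1).} Let $N=k^2$. In the first model both levels have $k$ equal weights, so $\Mt_{1,N}/k\to e^{-1}$. In the second, the weights at the table level are distributed as the weights of $\Xi_1$ in the first model, and $\Xi_0$ has $k^3$ equal weights. With probability tending to one, the tables of the second model all have different dishes. Its sample is therefore within $o(1)$ of that of the first, while $\Mt_{1,N}/k=K/k+o_P(1)\to1-e^{-1}$.

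\textit{Case (2).} Let $\Xi_0$ have $k$ equal weights. Put
\[
m=\lceil(1+\delta/2)k\log k\rceil,\qquad N_i=m^7,\qquad\varepsilon=m^{-5}.
\]
In the first model the table level has $m$ weights $1/m$. In the second it has $m$ weights $(1-\varepsilon)/m$ and $m$ weights $\varepsilon/m$. With probability tending to one every table is occupied. Then all $\xi_i$ equal $m$ in the first model and $2m$ in the second.

Couple the models by giving the $m$ large tables of each group the same dishes. Except with probability $dke^{-m/k}=o(1)$, these include all $k$ dishes in every group. On that event, the measure $\Xi_i$ of the first model gives each dish mass at least $1/m$. The corresponding measure of the second model is $(1-\varepsilon)\Xi_i+\varepsilon\Xi_i'$, where $\Xi_i'$ is a distribution on the same dishes. Its $\chi^2$-divergence from $\Xi_i$ is at most $\varepsilon^2m$. So the conditional Kullback-Leibler divergence between the samples is at most $dm^7\varepsilon^2m=o(1)$.

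When every table is occupied, the number of tables that serve a given dish is $\Bin(dm,1/k)$ in the first model and $\Bin(2dm,1/k)$ in the second. The ratio of $\Lambda$ to $dm/k$ tends to a limit in $(1,2)$. With $f=1$, the two limits are therefore $1$ and $0$.

\textit{Case (3).} Let $\omega=B\sqrt{(d+\log k)\log k}$ for a large absolute constant $B$. Let $u_1,\dots,u_k$ be iid with density proportional to
\[
\big(1\pm\cos(\omega\log u)\big)e^{-u},\qquad u>0,
\]
where the sign distinguishes the models. By the product formula for the gamma function, for $0\le j\le d$,
\begin{equation}\label{GammaRatio}
\frac{|\Gamma(j+1+\mathrm i\omega)|}{\Gamma(j+1)}=\prod_{l>j}\Big(1+\frac{\omega^2}{l^2}\Big)^{-1/2}\le\exp\Big(-\frac{c\,\omega^2}{d+\omega}\Big)\le k^{-2}.
\end{equation}
So the normalizing constant and the mean of $u_a$ are both $1+O(k^{-2})$. Let $\bar u$ be the average of the $u_a$. Give $\Xi_0$ the weights $p_a=u_a/(2k)$ for $1\le a\le k$, and $p_0=1-\bar u/2$. On the event $\bar u>3/2$, which has probability $o(1)$, define the weights arbitrarily. Take $N_i=\lceil e^{k\Lambda/d}\rceil$.

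The masses of $\Xi_i$ are proportional to independent variables $\gamma_{i,a}\sim\Gam(2p_a)$. For $a\ge1$, the beta-gamma identity lets us write $\gamma_{i,a}=\gamma_{i,a}'e^{-kE_{i,a}}$, where $\gamma_{i,a}'\sim\Gam(1+u_a/k)$ and $E_{i,a}$ is an independent exponential variable of rate $u_a$. For $s\ge-1/2$, the squared Hellinger distance between $\Gam(1+s)$ and $\Gam(1)$ is at most $Cs^2$. We may therefore replace all $\gamma_{i,a}'$ and $\gamma_{i,0}$ by independent $\Gam(1)$ variables, at a cost of $O(\sqrt{d/k})$ in total variation.

After this replacement the sample depends on the sign only through the vectors $(E_{i,a})_{i\le d}$, which are iid over $a$. At a point whose coordinates have sum $s$, such a vector has density
\[
\big(1+O(k^{-2})\big)\int_0^\infty u^de^{-u(1+s)}\big(1\pm\cos(\omega\log u)\big)\,du=\frac{d!}{(1+s)^{d+1}}\big(1+O(k^{-2})\big).
\]
This holds uniformly in $s$, by \eqref{GammaRatio}. Hence the two laws of the $k$ vectors are within $O(1/k)$, and the samples are within $o(1)$.

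Each $\xi_i$ is a sum of independent Bernoulli variables with total mean $2k\Lambda/d+O(1)$. Thus $d_*/d\to1$, and $\lambda_a=\Lambda u_a(1+O_P((k\Lambda)^{-1/2}))$ with an error factor common to all $a\ge1$. In particular $K/k\to1$. With probability tending to one, at least $ckd/\Lambda\ge ck/\log^2k$ of the $u_a$ lie in $[d/\Lambda,2d/\Lambda]$. Each of these contributes at least $c$ to $\varrho(w)$, so Lemma \ref{Conc}(1) gives the bound on $G$.

Finally take $f(\ell)=\cos(\omega\log(\ell/\Lambda))\I_{\{\Lambda/2\le\ell\le\Lambda\}}$, and put $\psi(u)=\E f(\Poi(\Lambda u))$. Given $p$ and the seating, the Efron-Stein inequality bounds the variance of $\sum_\ell f(\ell)\Mt_{\ell,N}$ by $C\xi=o_P(k^2)$. By Poisson approximation and the estimate for $\lambda_a$, its conditional mean is $\sum_{a=1}^k\psi(u_a)+O_P(\sqrt k)$. Since $\omega^2/\Lambda=B^2/\delta$, the central limit theorem gives
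\[
\psi(u)=e^{-B^2/(2\delta u)}\cos(\omega\log u)\,\I_{\{1/2<u<1\}}+o(1)\qquad(u\notin\{1/2,1\}).
\]
By the law of large numbers and the Riemann-Lebesgue lemma, the two limits are
\[
\pm\frac12\int_{1/2}^1e^{-B^2/(2\delta u)-u}\,du.\qedhere
\]
\end{proof}

\begin{remark}
Suppose that $d_*\sim d$ and $2\le d\le K^c$. If $d=o(\log K)$, then Theorem \ref{Spectrum}(1) gives error $o(K)$ up to $\Lambda=(1-\delta)d\log K$, and Theorem \ref{Lower}(2) rules this out at $(1+\delta)d\log K$. If $d$ is at least of order $\log K$, or if $G\ge K^\delta$, then Theorems \ref{Spectrum} and \ref{Lower}(3) show that error $o(K)$ is attainable in the worst case exactly when $\Lambda=o((d+\log K)\log K)$.
\end{remark}

We can also identify the minimax risk for the entire spectrum.

\begin{corollary}\label{Minimax}
Let $\mathcal C(d,m)$ be the set of pairs $(p,\Gamma)$, with arbitrary sample sizes, such that $m\le\xi_i\le2m$ for all $i\le d$. There are absolute constants $c,C$ such that, for $m\ge C$ and $2\le d\le m^c$,
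\[
\frac{cm}{\log m}\le\inf_{\widehat M}\sup_{\mathcal C(d,m)}\E\sum_{\ell\ge1}|\widehat M_\ell-\Mt_{\ell,N}|\le\frac{Cm}{\log m}.
\]
\end{corollary}

\begin{proof}
In this class $d_*\ge(d+1)/2\ge3/2$. Let $\Lambda=d(\log m)/8$. For $\ell\le\Lambda$ use the estimator of Theorem \ref{Spectrum} with $\delta=1/2$, truncated to $[0,K]$, and for $\ell>\Lambda$ use $0$. The loss never exceeds $(\Lambda+1)K$, which settles the case $\kappa\le\sqrt m$.

If $\kappa>\sqrt m$, then $\Lambda\le d_*L/2$. Since $\sum_{\ell>\Lambda}\Mt_{\ell,N}\le\xi/\Lambda$, Theorem \ref{Spectrum}(1) bounds the risk by
\[
C\xi/\Lambda+C\xi^{1-c}+2(\Lambda+1)\xi/m .
\]
This is at most $Cm/\log m$ when $d$ is at most a sufficiently small power of $m$.

For the lower bound, repeat Case (2) of Theorem \ref{Lower} with the given $m$, with $k=\lfloor m/(2\log m)\rfloor$ and $\Lambda=3dm/(2k)$. We still have $dke^{-m/k}\to0$. Up to events of probability $o(1)$, both models are mixtures of members of $\mathcal C(d,m)$.
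\end{proof}

\section{Extrapolation and Species Richness}\label{Sec:Richness}

Up to a bounded error, $\varphi(t)$ is the expected number of dishes in a franchise with $t$ times as many tables. For a direct sample, extrapolation is possible by any factor of smaller order than the logarithm of the sample size \cite{OSW16}. The next result gives a logarithmic range when the tables are hidden. Its analytic step is the extrapolation principle for completely monotone functions studied in \cite{BG24}; see \cite{PW19,Eri26} for related arguments in the unseen species problem.

\begin{theorem}\label{Extrap}
There is an estimator $\hat\varphi$ such that, if $d_*\ge1+\delta$ and $d\le\kappa^{1/8}$, then with high probability
\[
|\hat\varphi(t)-\varphi(t)|\le Ct\,\kappa^{1-c/t}\qquad\text{for all }t\ge1.
\]
\end{theorem}

\begin{proof}
We work on $\Omega$. If $G<\sqrt K$, put $\hat\varphi(t)=K$. This suffices, because concavity gives $0\le\varphi(t)-\kappa\le t\varrho(w)/(1-w)\le Ct\sqrt\kappa$.

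Otherwise \eqref{Curve} gives $|K(S_y)-\varphi(y)|\le\kappa^{9/10}$ on $[1/2,1]$. Among the functions $\sum_a(1-e^{-\hat\lambda_ay})$ with $\hat\lambda_a\ge0$ and $\sum_a\hat\lambda_a<\infty$, let $\hat\varphi$ minimize the uniform distance to $K(S_y)$ on $[1/2,1]$, up to an error of $1$. Then $|\hat\varphi-\varphi|\le3\kappa^{9/10}$ on this interval, and $\hat\varphi(1)\le2\kappa$.

For $\operatorname{Re}z\ge1/2$ and $\lambda\ge0$ we have $|1-e^{-\lambda z}|\le C|z|(1-e^{-\lambda})$. Hence $(\hat\varphi(z)-\varphi(z))/z$ is analytic and bounded by $C\kappa$ on this half-plane. In the half-plane slit along $[1/2,1]$, the harmonic measure of the slit at $t>1$ is
\[
\frac2\pi\arcsin\frac1{2t-1}\ge\frac1{\pi t}.
\]
The two-constants theorem \cite{Ran95} gives $|\hat\varphi(t)-\varphi(t)|\le Ct\,\kappa^{1-1/(10\pi t)}$.
\end{proof}

Let $|p|$ denote the number of nonzero weights of $p$.

\begin{corollary}\label{Richness}
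Fix $d\ge2$, and let $k/\log k\le n\le k$. There is an estimator $\widehat R$, depending on $k$ and $n$, such that
\[
\E(\widehat R-|p|)^2\le Ck^2\exp\Big(-c\sqrt{\frac{n\log k}k}\Big)
\]
for every $p$ whose nonzero weights are at least $1/k$, and every $\Gamma$ with $\xi\ge n$ and $d_*\ge1+\delta$. When $\xi=n$, the worst case of this bound over such $p$ is optimal up to the constants, even among estimators that know $\Gamma$.
\end{corollary}

\begin{proof}
We may assume that $k$ is large. Let $n'=\max(n,K)$, so that $n'\le\min(\xi,k)$. Put
\[
u=\sqrt{n'\log k/k}\in[1,\sqrt{\log k}],\qquad t=(\log k)/u=uk/n'.
\]
Then $0\le|p|-\varphi(t)\le ke^{-t\xi/k}\le ke^{-u}$. Let $\widehat R=0$ if $K\le\sqrt k$, and otherwise let $\widehat R$ be $\hat\varphi(t)$ truncated to $[0,k]$.

If $\kappa<\sqrt k/2$, then $K\le\sqrt k$ except with probability $C/k$, by \eqref{Bern}. If $\kappa\ge\sqrt k/2$, then $\Omega$ holds except with probability $4/k$. These exceptional events contribute at most $Ck$ to the risk. Outside them there are two cases. If $K\le\sqrt k$, then $\varphi(t)\le t\kappa\le2\sqrt k\log k\le Cke^{-u}$. If $K>\sqrt k$, then $t\kappa\le2tK\le2ku$, and Theorem \ref{Extrap} gives $|\hat\varphi(t)-\varphi(t)|\le Ckue^{-cu}$. This proves the upper bound.

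Given $\Gamma$, the data are equivalent to $\xi$ iid draws from $p$. For $n$ draws in the stated range, the minimax mean squared error is $k^2\exp(-\Theta(\sqrt{n\log k/k}))$ by \cite[Theorem 1]{WY19}.
\end{proof}

\section{Discussion and Final Remarks}\label{Sec:Final}

When the tables are not concentrated in one group, the data determine the latent frequency counts in the ranges found above, whatever the two levels of the model. Several questions remain.

\subsection{Sharper Estimates}

We do not claim that the logarithmic factors in Theorem \ref{Fixed} are optimal, and we prove no limit law for $\check M_\ell$. Such a law would be a step towards confidence intervals for $\alpha$ that do not depend on $q$. It would also be useful to know how fast $d_*$ may tend to $1$.

\subsection{Restricted Models}

The total number $\xi$ of tables cannot be recovered in general, since the two models in Theorem \ref{Lower}(2) differ in it by a factor of two. That example uses sample sizes that are a high power of $K$, and the example in Theorem \ref{Lower}(3) uses exponentially large ones. The thresholds may be higher when tables have bounded size, or when $q$ is a Pitman-Yor model with known positive discount. We leave these cases open.

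\begin{thebibliography}{99}

\bibitem{BFN26} C. Balocchi, S. Favaro and Z. Naulet, Bayesian nonparametric inference for ``species-sampling'' problems, {\em Statist. Sci.} 41 (2026), 227--246.

\bibitem{BH84} A. D. Barbour and P. Hall, On the rate of Poisson convergence, {\em Math. Proc. Cambridge Philos. Soc.} 95 (1984), 473--480.

\bibitem{BCR20} F. Bassetti, R. Casarin and L. Rossini, Hierarchical species sampling models, {\em Bayesian Anal.} 15 (2020), 809--838.

\bibitem{BG24} H. J. Brown and Y. Grabovsky, On feasibility of extrapolation of completely monotone functions, arXiv:2401.15178.

\bibitem{CLOP19} F. Camerlenghi, A. Lijoi, P. Orbanz and I. Pr\"unster, Distribution theory for hierarchical processes, {\em Ann. Statist.} 47 (2019), 67--92.

\bibitem{CD25} M. Catalano and C. Del Sole, Hierarchical random measures without tables, arXiv:2505.02653.

\bibitem{Der81} M. M. Derriennic, Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es, {\em J. Approx. Theory} 31 (1981), 325--343.

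\bibitem{DL93} R. A. DeVore and G. G. Lorentz, {\em Constructive Approximation}, Springer, 1993.

\bibitem{DR98} D. Dubhashi and D. Ranjan, Balls and bins: a study in negative dependence, {\em Random Structures Algorithms} 13 (1998), 99--124.

\bibitem{Eri26} E. Eriksson, The unseen species problem revisited, arXiv:2602.08769.

\bibitem{FFP25} S. Favaro, S. Feng and J. E. Paguyo, Asymptotic behavior of clusters in hierarchical species sampling models, arXiv:2501.09741.

\bibitem{FV22} S. E. M. P. Franssen and A. W. van der Vaart, Empirical and full Bayes estimation of the type of a Pitman-Yor process, arXiv:2208.14255.

\bibitem{Hon93} B. E. Honor\'e, Identification results for duration models with multiple spells, {\em Rev. Econom. Stud.} 60 (1993), 241--246.

\bibitem{Hye41} D. H. Hyers, On the stability of the linear functional equation, {\em Proc. Natl. Acad. Sci. USA} 27 (1941), 222--224.

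\bibitem{KMK22} T. Koriyama, T. Matsuda and F. Komaki, Asymptotic analysis of parameter estimation for the Ewens-Pitman partition, arXiv:2207.01949.

\bibitem{Kru65} J. B. Kruskal, Analysis of factorial experiments by estimating monotone transformations of the data, {\em J. Roy. Statist. Soc. Ser. B} 27 (1965), 251--263.

\bibitem{LT64} R. D. Luce and J. W. Tukey, Simultaneous conjoint measurement: a new type of fundamental measurement, {\em J. Math. Psych.} 1 (1964), 1--27.

\bibitem{Ngu16} X. Nguyen, Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure, {\em Bernoulli} 22 (2016), 1535--1571.

\bibitem{Oak89} D. Oakes, Bivariate survival models induced by frailties, {\em J. Amer. Statist. Assoc.} 84 (1989), 487--493.

\bibitem{OSW16} A. Orlitsky, A. T. Suresh and Y. Wu, Optimal prediction of the number of unseen species, {\em Proc. Natl. Acad. Sci. USA} 113 (2016), 13283--13288.

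\bibitem{Pit06} J. Pitman, {\em Combinatorial Stochastic Processes}, Lecture Notes in Math. 1875, Springer, 2006.

\bibitem{PW19} Y. Polyanskiy and Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

\bibitem{Ran95} T. Ransford, {\em Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{TJBB06} Y. W. Teh, M. I. Jordan, M. J. Beal and D. M. Blei, Hierarchical Dirichlet processes, {\em J. Amer. Statist. Assoc.} 101 (2006), 1566--1581.

\bibitem{VV11} G. Valiant and P. Valiant, Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs, {\em Proc. 43rd ACM Symposium on Theory of Computing} (2011), 685--694.

\bibitem{VKVK19} R. K. Vinayak, W. Kong, G. Valiant and S. Kakade, Maximum likelihood estimation for learning populations of parameters, {\em Proc. 36th International Conference on Machine Learning} (2019).

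\bibitem{WY19} Y. Wu and P. Yang, Chebyshev polynomials, moment matching, and optimal estimation of the unseen, {\em Ann. Statist.} 47 (2019), 857--883.

\bibitem{Yao26} N. Yao, Moderate deviations for random-indexed cluster counts in hierarchical Pitman-Yor models, arXiv:2610.05328.

\end{thebibliography}

\end{document}
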